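\documentclass[11pt, reqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\def\b{\mathbb }
\def\phi{\varphi }
\def\ee{\mathbf e}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\tr}{tr}

\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Connected hypergroups with a dual convolution:\\
Algebraic structure and Bessel convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A commutative hypergroup is strong if its characters form a hypergroup under pointwise multiplication. We prove a structure theorem for connected strong hypergroups, with no assumption on smoothness, dimension or automorphisms. Such a hypergroup has a largest compact subhypergroup. The quotient $X$ by it is self-dual, carries dilations, and is homeomorphic to a closed semialgebraic set. The nonnegative quadratic forms on $X$ form a closed symmetric cone, and the automorphisms of $X$ act transitively on its interior. The points of this cone parametrize the symmetric Gaussian semigroups, and its idempotents the connected closed subhypergroups. If the quadratic forms separate points, then $X$ is a Bessel hypergroup. For R\"osler's hypergroups on matrix cones, this settles two questions of Voit on automorphisms and Gaussian semigroups.
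\end{abstract}

\section{Introduction}

The Bessel convolutions of R\"osler \cite{R1} turn the cone $\Pi_q$ of positive semidefinite $q\times q$-matrices over $\b F=\b R,\b C,\b H$ into commutative hypergroups $X_{q,\mu}$. Here $\mu>d(q-1/2)$ is a real index and $d=\dim_{\b R}\b F$. Only a discrete set of indices comes from matrix spaces. Voit \cite{V} found that all $X_{q,\mu}$ nevertheless behave much like vector spaces. The group $GL(q,\b F)$ acts by automorphisms, the subhypergroups correspond to subspaces of $\b F^q$, and the Wishart distributions play the part of the normal distributions. His proofs use the explicit convolution and the Bessel functions of matrix argument. We show that a structure of this kind is forced by connectedness and the existence of a dual convolution, once a compact part has been divided out.

Let us first recall the case of groups. A connected locally compact abelian group has a largest compact subgroup, and the quotient is a vector group $\b R^n$. So the topological axioms alone produce a linear structure, self-duality, and the cone of covariance matrices. For a commutative hypergroup, the characters need not form a hypergroup again; if they do, the hypergroup is called \emph{strong}. Connected examples are the orbit spaces of compact linear groups on $\b R^n$, the Bessel--Kingman hypergroups on $[0,\infty[$ \cite{K}, the $X_{q,\mu}$, and the Dunkl-type hypergroups on Weyl chambers derived from them \cite{R1}, \cite{RV}.

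We now turn to the general case. We prove that every connected strong hypergroup has a largest compact subhypergroup, and that the quotient by it is a strong hypergroup which is connected and has a connected dual (Theorem \ref{compact}). We call hypergroups of the latter kind \emph{vector hypergroups}. Our main results hold for every nontrivial vector hypergroup $X$.
\begin{enumerate}\itemsep=-1pt
\item[\rm(1)] $X$ has a contracting group of automorphisms $x\mapsto tx$, $t>0$, and is isomorphic to its dual (Theorem \ref{selfdual}).
\item[\rm(2)] $X$ is homeomorphic to a closed semialgebraic set. There is a proper surjection $\Pi:\b R^r\to X$ under which the characters become Fourier transforms of compactly supported probability measures on $\b R^r$ (Theorem \ref{algebraic}).
\item[\rm(3)] The nonnegative quadratic forms on $X$ are the squares in a Euclidean Jordan algebra, and so form the closure of a symmetric cone $\Omega$ (Theorem \ref{jordan} and Corollary \ref{allforms}).
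\item[\rm(4)] $\Aut(X)$ acts transitively on $\Omega$, and the stabilizers are compact Lie groups. The connected closed subhypergroups correspond to the idempotents, and the symmetric Gaussian semigroups to the points of $\overline\Omega$ (Theorem \ref{structure}).
\item[\rm(5)] If the quadratic forms separate points, then $X$ is a Bessel hypergroup associated with $\Omega$. This is the case if $\Aut(X)$ has a dense orbit with maximal compact isotropy groups (Theorem \ref{bessel}).
\end{enumerate}
Statement (2) is a counterpart, for this class, of the solution of Hilbert's fifth problem. Statement (5) is a converse to \cite{V}: it recovers symmetric cones and their Bessel functions from the automorphism group. As an application we decide two conjectures of \cite{V}. All Gaussian semigroups on $X_{q,\mu}$ are Wishart semigroups, and the conjectured automorphism group for $\b F=\b H$ is the correct one if and only if $q\ne2$. We do not classify all vector hypergroups, we do not determine which indices occur in (5), and we do not describe the compact part.

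Earlier work on duality includes Zeuner's study \cite{Z}, in which the Bessel--Kingman hypergroups are singled out on the half-line, and constructions by extension \cite{HK}; see also \cite[Section 2.4]{BH}. The closest precedents for (2)--(4) are geometric. For singular Riemannian foliations of a Euclidean space, Lytchak and Radeschi \cite{LR} proved algebraicity. Mendes and Radeschi \cite{MR} showed that the quadratic basic polynomials form a Jordan algebra whose idempotents describe the invariant subspaces. We use the same Jordan product. In our setting there is no ambient space, and the differential calculus has to be built from the axioms. The integral representation in (2) is of the type found by R\"osler \cite{R2} for Dunkl kernels. Other borrowed ideas are credited where they are used.

Section 2 fixes the notation. In Section 3 we construct diffusion operators from quadratic forms and split off the compact part. Section 4 produces automorphisms and the Jordan algebra, Section 5 self-duality, and Section 6 the algebraic coordinates. Subhypergroups, Gaussian semigroups and Bessel convolutions are treated in Section 7.

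\section{Strong hypergroups and symmetric cones}

\subsection{Hypergroups}
Hypergroups are understood as in \cite{J}, \cite{BH}, and are commutative. We write $0$ for the identity, $\bar x$ for the involution and $m$ for a Haar measure, and we identify a function $u$ with the measure $um$. Put $u(x*x')=\int u\,d(\delta_x*\delta_{x'})$ and $\{x\}*\{x'\}=\supp(\delta_x*\delta_{x'})$. Subhypergroups are closed by definition. Functions and measures which are invariant under the involution are called \emph{even} or \emph{symmetric}, and $\sigma_x:=(\delta_x+\delta_{\bar x})/2$. We use the following facts from \cite{J}.
\begin{enumerate}\itemsep=-1pt
\item[\rm(H1)] The set $\{x\}*\{x'\}$ is compact and depends continuously on $(x,x')$. In particular, for continuous $u$, the oscillation of $u$ on $\{x\}*U$ tends to $0$ locally uniformly in $x$ as $U$ shrinks to $0$. The product of a compact and a closed set is closed.
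\item[\rm(H2)] We have $z\in\{x\}*\{x'\}$ if and only if $x\in\{z\}*\{\bar x'\}$. A connected hypergroup is the union of the powers of any neighborhood of $0$.
\end{enumerate}

\subsection{Duality}
Let $Y=\widehat X$ be the space of characters of $X$, and let $\phi(x,y)=\phi_y(x)=\phi_x(y)$ be the value of $y$ at $x$. The hypergroup $X$ is \emph{strong} if $Y$ is a hypergroup, with complex conjugation as involution, such that $\phi_x(y*y')=\phi_x(y)\phi_x(y')$. For a bounded measure $\sigma$ on $X$ put $\hat\sigma(y)=\int\phi(x,y)\,d\sigma(x)$, and define $\hat\nu$ on $X$ in the same way for measures $\nu$ on $Y$. For strong $X$, the Plancherel measure is a Haar measure of $Y$, and the following holds; see \cite[Sections 7 and 12]{J} and \cite[Sections 2.2 and 2.4]{BH}.
\begin{enumerate}
\item[\rm(H3)] Both transforms are injective, extend to $L^2$-isometries, and map $C_c$ onto a dense subalgebra of $C_0$.
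\end{enumerate}
By the usual argument, (H3) gives L\'evy's continuity theorem for sequences on both sides. The sets $\{\phi_y=1\}$ and $\{\phi_x=1\}$ are subhypergroups. Each $\alpha\in\Aut(X)$ has an adjoint $\alpha'\in\Aut(Y)$ with $\phi(\alpha x,y)=\phi(x,\alpha'y)$.

\begin{definition}
A \emph{vector hypergroup} is a strong hypergroup $X$ such that $X$ and $\widehat X$ are connected.
\end{definition}

If $X$ is connected, it is $\sigma$-compact, so $Y$ is metrizable. For a vector hypergroup, $X$ also injects continuously into the metrizable space $C(Y)$, and so both $X$ and $Y$ are second countable.

\subsection{Symmetric cones}
We refer to \cite{FK}. Let $V$ be a Euclidean Jordan algebra with product $\bullet$, unit $\ee$, quadratic representation $P$ and symmetric cone $\Omega=\exp V$. The exponential of multiplication by $f$ is $P(\exp(f/2))$. These maps generate the identity component of the linear automorphism group $\Aut(\Omega)$, and $\Aut(\Omega)=P(\Omega)\Aut(V)$.

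Let $V_j$ be the simple ideals and $\Delta_j$ their determinants, and put $\Delta^{-\mu}=\prod\Delta_j^{-\mu_j}$ for $\mu=(\mu_j)$. By Gindikin's theorem \cite[Section VII.3]{FK}, $\Delta^{-\mu}$ is the Laplace transform of a positive measure $R_\mu$ exactly when each $\mu_j$ lies in the Wallach set of $V_j$. If $\supp R_\mu=\overline\Omega$, then $R_\mu$ is concentrated on $\Omega$. The \emph{Bessel kernel} $\mathcal J_\mu$ is the continuous function on $(\supp R_\mu)^2$ with
\begin{equation}\label{besselkernel}
\int e^{-\tr(h\bullet a)}\mathcal J_\mu(a,b)\,dR_\mu(a)=\Delta^{-\mu}(h)\,e^{-\tr(h^{-1}\bullet b)}\qquad(h\in\Omega).
\end{equation}
It is the product of the ${}_0F_1$-Bessel functions of the $V_j$; see \cite[Proposition XV.2.1]{FK}, and \cite{M} for the discrete Wallach points. A hypergroup on $\supp R_\mu$ with the characters $\mathcal J_\mu(\cdot,b)$ is called a \emph{Bessel hypergroup}. In the coordinate $r^2/2$, $r\in\Pi_q$, the hypergroup $X_{q,\mu}$ is of this form.

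\section{Quadratic forms and the compact part}

In this section $X$ is a connected strong hypergroup. We call a real, continuous, even function $h$ \emph{additive} if $\int h\,d(\sigma_x*\sigma_{x'})=h(x)+h(x')$ for all $x,x'$. For even compactly supported measures this gives
\begin{equation}\label{additive}
\int h\,d(\sigma*\tau)=\tau(X)\int h\,d\sigma+\sigma(X)\int h\,d\tau .
\end{equation}
As in \cite{La}, nonnegative additive functions are called \emph{quadratic forms}. They form a cone $\mathcal Q(X)$, and the zero set of each of them is a subhypergroup.

Fix an even $g\in C_c(X)$ with $g\ge0$, $g(0)>0$ and $\int g\,dm=1$. By (H2), each compact set lies in $\{g^{*k}>0\}$ for some $k$. The function $\rho:=1-\hat g$ on $Y$ is positive off $0$, and by (H3) the sets $\{\rho\le a\}$, $0<a<1$, form a base of compact neighborhoods of $0$.

Let $\mathcal C(X)$ be the set of all locally uniform limits
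\begin{equation}\label{approx}
f=\lim_n f_n,\qquad f_n(x)=\int_Y(1-\phi(x,y))\,d\nu_n(y),
\end{equation}
where the $\nu_n$ are finite positive even measures whose supports shrink to $0$. This is a closed convex cone which is invariant under $\Aut(X)$.

\begin{lemma}\label{tangent}
\begin{enumerate}\itemsep=-2pt
\item[\rm(1)] $\mathcal C(X)\subset\mathcal Q(X)$.
\item[\rm(2)] If $0\ne y_n\to0$, then along a subsequence \eqref{approx} holds with $\nu_n=\sigma_{y_n}/\rho(y_n)$. The limit satisfies $\int fg\,dm=1$; we call it a tangent of $(y_n)$.
\item[\rm(3)] For $f\in\mathcal C(X)$, the Poisson measures $e^{-\|\nu_n\|}\exp(\nu_n)$ converge weakly to an even probability measure $\gamma_f$ on $Y$ with $\hat\gamma_f=e^{-f}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\int f_n\,d(\sigma_x*\sigma_{x'})=f_n(x)+f_n(x')-r_n(x,x')$ with
$$0\le r_n(x,x')=\int(1-\Re\phi_x)(1-\Re\phi_{x'})\,d\nu_n\le\epsilon_n(x)f_n(x'),$$
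where $\epsilon_n\to0$ locally uniformly. This gives (1). In (2) we have $\int f_ng\,dm=1$, hence $\int f_ng^{*k}dm\le k$. So $(f_n)$ is bounded in $L^1_{loc}$, and $(f_n*g)$ is locally bounded and equicontinuous. As $|f_n-f_n*g+1|\le\epsilon_n$, the Arzel\`a--Ascoli theorem applies. Part (3) is L\'evy's theorem.
\end{proof}

We next introduce smooth functions on $Y$. Let $\mathcal A(Y)$ be the algebra of transforms of compactly supported measures on $X$. Let $\mathcal E(Y)$ consist of the functions which locally have the form $F(u_1,\ldots,u_k)$ with smooth $F$ and real $u_i\in\mathcal A(Y)$, and put $\mathcal D(Y)=\mathcal E(Y)\cap C_c(Y)$. If $u$ is an even probability density on $X$ with small support, then $\hat u\in C_0(Y)$ is close to $1$ on a given compact set. Hence $\mathcal D(Y)$ contains cutoff functions $F(\hat u)$ for all compact sets, and it is dense in $C_0(Y)$.

\begin{lemma}\label{calculus}
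Let $f$ be as in \eqref{approx}. For $u\in\mathcal E(Y)$ the limit $L_fu=\lim(\nu_n*u-\|\nu_n\|u)$ exists locally uniformly and lies in $\mathcal E(Y)$. Put $\Gamma_f(u,v)=\frac12(L_f(uv)-uL_fv-vL_fu)$ and $\Gamma_f(u)=\Gamma_f(u,u)$. Then
\begin{gather}
\Gamma_f(u,v)(y)=\lim_n\tfrac12\int(u(z)-u(y))(v(z)-v(y))\,d(\delta_y*\nu_n)(z),\label{gamma}\\
L_f\hat\sigma=-\widehat{f\sigma},\qquad
L_fF(u_1,\ldots,u_k)=\sum_i\partial_iF\cdot L_fu_i+\sum_{i,j}\partial_i\partial_jF\cdot\Gamma_f(u_i,u_j).\label{chain}
\end{gather}
If $u$ is real with a local extremum at $y$, then $\Gamma_f(u,\cdot)(y)=0$. For $u\in\mathcal D(Y)$, the Haar integrals of $uL_fv$, $vL_fu$ and $-\Gamma_f(u,v)$ agree.
\end{lemma}

\begin{proof}
For $u=\hat\sigma\in\mathcal A(Y)$ we have $\nu_n*u-\|\nu_n\|u=-\widehat{f_n\sigma}$. This gives the limit and \eqref{gamma} on the algebra $\mathcal A(Y)$. In general, expand $F$ to second order. By (H1) the remainder is $o(1)\sum_i(u_i(z)-u_i(y))^2$ on $\supp(\delta_y*\nu_n)$, so its integral tends to $0$. This proves the limit, \eqref{gamma} and \eqref{chain}. If $u(y)=0$ is a local minimum, then $u-Mu^2\ge0$ near $y$ for each $M$. So $L_fu(y)\ge2M\Gamma_f(u)(y)$, whence $\Gamma_f(u)(y)=0$, and the Cauchy--Schwarz inequality applies. The last assertion holds because the $\nu_n$ are even.
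\end{proof}

By \eqref{chain}, $L_f$ is local, does not depend on $(\nu_n)$, and depends additively and continuously on $f$. Moreover, $\Gamma_f$ is a derivation in each argument.

\begin{lemma}\label{variance}
For $f\in\mathcal C(X)$ let $B_f(x,x')=\int f^2d(\sigma_x*\sigma_{x'})-(f(x)+f(x'))^2$ be the variance of $f$ under $\sigma_x*\sigma_{x'}$. Then $B_f(x,\cdot)\in\mathcal Q(X)$, and $B_f(x,x)=0$ implies $f(x)=0$.
\end{lemma}

\begin{proof}
If $B_f(x,x)=0$, then $f=2f(x)$ on $\supp(\sigma_x*\sigma_x)$, which contains $0$. So $f(x)=0$.

Let $J$ be the space of real even compactly supported measures of total mass $0$. By \eqref{additive}, $f$ annihilates the span $J^2$ of $J*J$. The chain rule for a triple product and (H3) give
$$f\cdot(\tau_1*\tau_2*\tau_3)=\sum_{\rm cyclic}\tau_1*\bigl(f\cdot(\tau_2*\tau_3)-\tau_2*(f\tau_3)\bigr).$$
For $\tau_i\in J$ the right side lies in $J^2$. Hence $f^2$ annihilates $J*J*J$. Taking $\tau_i=\sigma_{x_i}-\delta_0$, we see that $\int f^2d(\sigma_x*\sigma_{x'})-f(x)^2-f(x')^2$ is additive in $x'$. This function equals $B_f(x,x')+2f(x)f(x')$.
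\end{proof}

The next result plays the role which Gleason's lemmas \cite{G} have for groups.

\begin{proposition}\label{gleason}
There is $a\in\,]0,1[$ such that for each $y$ with $0<\rho(y)\le a$ we have $\Gamma_f(\rho)(y)>0$ for some $f\in\mathcal C(X)$.
\end{proposition}

\begin{proof}
Otherwise there are $0\ne y_n\to0$ with $\Gamma_f(\rho)(y_n)=0$ for all $f$. Choose for $f$ a tangent of $(y_n)$. Then $2\Gamma_f(\rho)=\hat\sigma$ for the even measure $\sigma=2g*(fg)-f\cdot(g*g)$, which has mass $0$. Therefore
$$0=-\frac{\hat\sigma(y_n)}{\rho(y_n)}\longrightarrow\int f\,d\sigma=-\iint B_f(x,x')g(x)g(x')\,dm(x)\,dm(x').$$
By Lemma \ref{variance}, $f$ vanishes on $\{g>0\}$. This contradicts $\int fg\,dm=1$.
\end{proof}

\begin{theorem}\label{compact}
A connected strong hypergroup $X$ has a largest compact subhypergroup $C$, and $X/C$ is a vector hypergroup. In particular, $X$ is a vector hypergroup if and only if $C=\{0\}$.
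\end{theorem}

\begin{proof}
By Proposition \ref{gleason}, $0$ is the only local minimum of $\rho$ in the compact set $\{\rho\le a\}$. Each nonempty relatively open and closed subset of this set contains a local minimum, so the set is connected. Hence the identity component $Y_0$ of $Y$ is open. By (H1), the pairs $(y,y')\in Y_0^2$ with $\{y\}*\{y'\}\subset Y_0$ form an open and closed set. So $Y_0$ is a subhypergroup.

Let $C=\{x:\phi_x=1\text{ on }Y_0\}$. Take an even probability density $\kappa\in C_c(Y_0)$ with $\kappa(0)>0$. Then $\hat\kappa\in C_0\cap L^2$ and $C=\{|\hat\kappa|=1\}$, so $C$ is a compact subhypergroup. The probability measures proportional to $\hat\kappa^{2n}m$ concentrate at $C$ as $n\to\infty$. By Plancherel's theorem their transforms vanish at each $y\notin Y_0$, because $\{y\}*Y_0$ is disjoint from $Y_0$. So $\phi_y=1$ on $C$ only for $y\in Y_0$. Thus the connected hypergroup $X/C$ \cite[Section 14]{J} has the dual $Y_0$.

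Finally, the normalized Haar measure of any compact subhypergroup has a continuous transform with values $0$ and $1$. This transform is $1$ on $Y_0$, so the subhypergroup lies in $C$.
\end{proof}

\section{Automorphisms and the Jordan algebra}

From now on $X\ne\{0\}$ is a vector hypergroup. Everything used so far is then symmetric in $X$ and $Y$. So each $\psi\in\mathcal C(Y)$, approximated by measures $\tau_n$ on $X$, gives operators $L_\psi,\Gamma_\psi$ on $\mathcal E(X)$ and a measure $\gamma_\psi$ on $X$. Each statement of this section also holds with $X$ and $Y$ exchanged. We put $V=\mathcal C(X)-\mathcal C(X)$ and $V'=\mathcal C(Y)-\mathcal C(Y)$, and extend $L$ and $\Gamma$ linearly in the subscript.

\begin{lemma}\label{pairing}
We have $V\subset\mathcal E(X)$. For additive $h$ on $X$ and $\psi\in\mathcal C(Y)$, the limit $\langle h,\psi\rangle:=\lim\int h\,d\tau_n$ exists and is additive and continuous in $\psi$. Moreover,
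\begin{enumerate}\itemsep=-2pt
\item[\rm(1)] $L_\psi h$ is the constant $\langle h,\psi\rangle$ for $h\in V$;
\item[\rm(2)] $\int h\,d\gamma_\psi\le\langle h,\psi\rangle$ for $h\in\mathcal Q(X)$;
\item[\rm(3)] $\Gamma_\psi(f)(x)=\frac12\langle B_f(x,\cdot),\psi\rangle$ for $f\in\mathcal C(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $f\in\mathcal C(X)$ and $u\in\mathcal D(Y)$, the symmetry of $L_f$ gives $\widehat{L_fu}=-f\hat u$. We can choose $u$ such that $\hat u$ has no zero on a given compact set. So $f$ is locally a quotient of elements of $\mathcal A(X)$.

The function $\tau_n*h-\|\tau_n\|h$ is the constant $\int h\,d\tau_n$. Testing with $u\in\mathcal D(X)$, $\int u\,dm=1$, shows that this constant converges to $\int hL_\psi u\,dm$. This gives the assertions on the limit, and (1). By \eqref{additive}, $\int h\,d\tau_n$ is also the integral of $h$ against the Poisson measure of $\tau_n$, so (2) follows from Fatou's lemma. Finally,
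$$\int(f(z)-f(x))^2d(\delta_x*\tau_n)(z)=\int\bigl(B_f(x,\cdot)+f^2\bigr)d\tau_n,$$
and $\int f^2d\tau_n\to0$.
\end{proof}

Call $\psi\in\mathcal C(Y)$ \emph{definite} if $\psi>0$ off $0$ and $\langle h,\psi\rangle>0$ for all nonzero $h\in\mathcal Q(X)$.

\begin{lemma}\label{definite}
Definite elements exist.
\end{lemma}

\begin{proof}
We first show that a subhypergroup $H\subset X$ which contains the supports of all $\gamma_\psi$ equals $X$. We use Proposition \ref{gleason} with $X$ and $Y$ exchanged, so that $\rho\in\mathcal A(X)$. Let $\rho(x)\le a$, and let $z$ minimize $\rho$ on the closed set $Z=\{x\}*H$. Put $u=\rho-\rho(z)$ and $v=u(1-Mu)^2$. Then $v\ge0$ on $Z$ and $\supp(\delta_z*\gamma_{t\psi})\subset Z$. Hence
$$0\le\lim_{t\to0}t^{-1}(\gamma_{t\psi}*v)(z)=L_\psi v(z)=L_\psi u(z)-4M\Gamma_\psi(\rho)(z)$$
for all $M$ and $\psi$. So $z=0$, which means $x\in H$. Thus $H$ is a neighborhood of $0$, and $H=X$.

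Now take a dense sequence $(\psi_k)$ in $\mathcal C(Y)$ and a convergent series $\psi_0=\sum\epsilon_k\psi_k$ with $\epsilon_k>0$. If $\psi_0(y)=0$, then $\hat\gamma_\psi(y)=1$ for all $\psi$. The first step, applied to $\{\phi_y=1\}$, gives $y=0$. If $h\in\mathcal Q(X)$ and $\langle h,\psi_0\rangle=0$, then $\langle h,\psi\rangle=0$ for all $\psi$. By Lemma \ref{pairing}(2), the first step applies to $\{h=0\}$.
\end{proof}

For $f\in V$ and $\psi\in V'$ we consider the derivations
$$D_{f,\psi}=\tfrac14\Gamma_\psi(f,\cdot)\ \text{ of }\mathcal E(X),\qquad D'_{f,\psi}=\tfrac14\Gamma_f(\psi,\cdot)\ \text{ of }\mathcal E(Y).$$
We integrate them by the duality method for martingale problems; cf.\ \cite[Section 4.4]{EK}.

\begin{proposition}\label{flow}
We have $L_\psi f=L_f\psi$. There are continuous one-parameter groups $\alpha_t\in\Aut(X)$ and $\alpha_t'\in\Aut(Y)$, adjoint to each other, with
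$$\frac d{dt}\,u\circ\alpha_t=(D_{f,\psi}u)\circ\alpha_t,\qquad\frac d{dt}\,v\circ\alpha'_t=(D'_{f,\psi}v)\circ\alpha'_t\qquad(u\in\mathcal E(X),\ v\in\mathcal E(Y)).$$
\end{proposition}

\begin{proof}
We drop the subscripts of $D$ and $D'$.

\emph{Step 1.} By \eqref{chain}, $D\phi_y(x)$ is jointly continuous, and $D$ commutes with integration in $y$ against compactly supported measures. The same holds for $D'$. For $u\in\mathcal D(X)$ we have $L_f(\psi\hat u)=\widehat{fL_\psi u}$ and $\psi L_f\hat u=\widehat{L_\psi(fu)}$. Subtracting and using the symmetry of $L_\psi$, we get
$$\bigl(L_f(\psi\hat u)-\psi L_f\hat u\bigr)(y)=\int u\cdot\bigl(L_\psi(f\phi_y)-fL_\psi\phi_y\bigr)\,dm .$$
As $u$ is arbitrary, $8D'\phi_x(y)+\phi(x,y)L_f\psi=8D\phi_y(x)+\phi(x,y)L_\psi f$. Taking $x=0$ and $y=0$ shows that the constants $L_f\psi$ and $L_\psi f$ agree. Thus
\begin{equation}\label{dual}
D\phi_y(x)=D'\phi_x(y).
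\end{equation}

\emph{Step 2.} An integral curve of $D$ is a continuous curve $\xi$ in $X$ with $\frac d{dt}u(\xi_t)=Du(\xi_t)$ for all $u\in\mathcal E(X)$. On the real functions in $\mathcal D(X)$, the operator $D$ is densely defined in $C_0$ and satisfies the positive maximum principle. By \cite[Theorem 4.5.4]{EK}, its martingale problem therefore has a right continuous solution $\xi$ in the one-point compactification, for each initial point. The martingale $u(\xi_t)-u(\xi_0)-\int_0^tDu(\xi_s)ds$ has second moment $\b E\int_0^t(D(u^2)-2uDu)(\xi_s)ds=0$. As the graph of $D$ is separable, almost every path annihilates all these martingales. Such a path is continuous, and it is an integral curve until it reaches $\infty$.

If $\xi$ and $\eta$ are integral curves of $D$ and $D'$ on $[0,t]$, then by \eqref{dual} the two partial derivatives of $\phi(\xi_s,\eta_{s'})$ are continuous and equal. So
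\begin{equation}\label{adjoint}
\phi(\xi_t,\eta_0)=\phi(\xi_0,\eta_t).
\end{equation}

\emph{Step 3.} Fix compact neighborhoods $U\subset X$ and $U'\subset Y$ of $0$. Applying $D$ and $D'$ to cutoff functions, we find $T>0$ such that all curves starting in $U$ or $U'$ stay in a fixed compact set up to time $T$. If $\xi^n_0\to0$ and $t_n\le T$, then by \eqref{adjoint} each limit point $z$ of $\xi^n_{t_n}$ satisfies $\phi_z=1$ on $U'$. By (H2), $z=0$.

Now let $\eta$ be any integral curve of $D'$ on $[0,t_0[$ with $t_0\le T$. By what we have just shown, there is a neighborhood $U_0$ of $0$ such that $\Re\phi(\xi_0,\eta_t)=\Re\phi(\xi_t,\eta_0)\ge\frac12$ whenever $\xi_0\in U_0$ and $t<t_0$. By (H3), $\eta$ stays in a compact set. As $T$ does not depend on $\eta$, no curve in $Y$ reaches $\infty$. The same holds in $X$, and for $-D$, $-D'$.

By \eqref{adjoint}, integral curves are unique. They define one-parameter groups with $\phi(\alpha_tx,y)=\phi(x,\alpha'_ty)$. This identity, L\'evy's theorem and (H3) show that $\alpha_tx$ is continuous in $(t,x)$ and that $\alpha_t(\delta_x*\delta_{x'})=\delta_{\alpha_tx}*\delta_{\alpha_tx'}$. The same holds for $\alpha'_t$.
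\end{proof}

The dimension bound in the next lemma follows Colding--Minicozzi \cite{CM} and Li \cite{Li}.

\begin{lemma}\label{contract}
If $f$ and $\psi$ are definite, then $\alpha_{-t}x\to0$ locally uniformly as $t\to\infty$. The span of $\mathcal Q(X)$ has finite dimension.
\end{lemma}

\begin{proof}
By Lemmas \ref{variance} and \ref{pairing}(3), $D_{f,\psi}f>0$ off $0$. Let $U$ be a compact neighborhood of $0$ and $0<b<\inf_{\partial U}f$. For $t\ge0$, $\alpha_{-t}$ maps $U\cap\{f\le b\}$ into itself, and it contracts this set uniformly to $0$. By (H1) it contracts all powers of this set as well, and by (H2) these exhaust $X$.

Let $S=\supp g$, and choose $\alpha=\alpha_t$ with $S*S\subset\alpha(S)$. For additive $h$ we have $h=h*g-\int hg\,dm$. As $\alpha$ multiplies $m$ by a constant,
\begin{equation}\label{meanvalue}
\sup_S h^2\le C_1\int_S(h\circ\alpha)^2dm .
\end{equation}
Compactly supported bounded densities are dominated by multiples of some $g^{*k}$. So \eqref{additive} gives constants $\Lambda,C_2$ such that all $h\in\mathcal Q(X)$ satisfy $\int(h\circ\alpha)g\,dm\le\Lambda\int hg\,dm$ and $\sup_Sh\le\sup_Sh*g\le C_2\int hg\,dm$.

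On an $n$-dimensional subspace of the span of $\mathcal Q(X)$, consider the forms $G_j(h)=\int_S(h\circ\alpha^j)^2dm$. They are positive definite for large $j$, and $\det G_j=O(\Lambda^{2nj})$. If $(h_i)$ is a $G_{j+1}$-orthonormal basis, then \eqref{meanvalue} gives $\sum_i(h_i\circ\alpha^j)^2\le C_1$ on $S$. So $\tr(G_{j+1}^{-1}G_j)\le C_3:=C_1m(S)$, and $\det G_{j+1}\ge(n/C_3)^n\det G_j$. Hence $n\le C_3\Lambda^2$.
\end{proof}

\begin{theorem}\label{jordan}
Fix a definite $\psi\in\mathcal C(Y)$. Then $V$, with the product $f\bullet h=\frac14\Gamma_\psi(f,h)$, is a Euclidean Jordan algebra. Its closed symmetric cone $\overline\Omega$ equals $\mathcal C(X)$, and also $V\cap\mathcal Q(X)$.
\end{theorem}

\begin{proof}
The flows preserve the finite-dimensional spaces $V$ and $V'$, and hence so do their generators. For $\alpha\in\Aut(X)$ and $\chi\in V'$, \eqref{chain} gives
\begin{equation}\label{equivariance}
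L_\chi(u\circ\alpha)=(L_{\chi\circ\alpha'}u)\circ\alpha,
\end{equation}
and likewise for $\Gamma_\chi$. Differentiating along the flow of $D=D_{f,\psi}$, with $D'=D'_{f,\psi}$, we obtain $\langle Dh,\chi\rangle=\langle h,D'\chi\rangle$ and, on $V$ and $V'$ respectively,
\begin{equation}\label{pair}
[D,D_{h,\chi}]=D_{Dh,\chi}-D_{h,D'\chi},\qquad[D',D'_{h,\chi}]=D'_{h,D'\chi}-D'_{Dh,\chi}.
\end{equation}
These are the identities of a Jordan pair \cite{Lo}; we derive what we need directly. Write $D_f=D_{f,\psi}$, $D'_f=D'_{f,\psi}$ and $f^\sharp=D'_f\psi$. Put
$$(f|h):=\langle f\bullet h,\psi\rangle=\langle h,f^\sharp\rangle .$$
As $f\bullet f\in\mathcal Q(X)$, we have $(f|f)\ge0$, and equality forces $\Gamma_\psi(f)=0$. In that case $D_{f_0}f=0$ for a definite $f_0$, so $f$ is invariant under a contracting flow, and $f=0$. Thus $(\cdot|\cdot)$ is a scalar product. By symmetry the pairing of $V$ and $V'$ is nondegenerate on both sides, so $\sharp$ is bijective.

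We apply the second identity in \eqref{pair}, with $\chi=\psi$, to $\psi$. Since $D'_{h,f^\sharp}\psi=D'_hf^\sharp$, we get $2D'_hf^\sharp-D'_fh^\sharp=(f\bullet h)^\sharp$. Exchanging $f$ and $h$ shows that
\begin{equation}\label{sharp}
D'_fh^\sharp=(f\bullet h)^\sharp .
\end{equation}
Hence each $D_f$ is self-adjoint, and the element $\ee$ with $\ee^\sharp=\psi$ is a unit.

We now denote Jordan powers by $f^{(k)}$. The first identity in \eqref{pair} gives $D_{f^{(2)}}=D_{f,f^\sharp}$. It also gives three expressions for $[D_f,D_{f^{(2)}}]=[D_f,D_{f,f^\sharp}]=-[D_{f^{(2)}},D_f]$, namely
$$D_{f^{(3)}}-D_{f^{(2)},f^\sharp},\qquad D_{f^{(2)},f^\sharp}-D_{f,(f^{(2)})^\sharp},\qquad D_{f,(f^{(2)})^\sharp}-D_{f^{(3)}}.$$
Their sum is $0$. This is the Jordan identity.

The closed cones $\mathcal C(X)\subset V\cap\mathcal Q(X)$ are invariant under all $\exp D_f$. So they are invariant under $P(\Omega)$ and, by passing to limits, under $P(c)$ for idempotents $c$. Let $h\in V\cap\mathcal Q(X)$ have the spectral decomposition $\sum\lambda_ic_i$. Both $\lambda_ic_i=P(c_i)h$ and $c_i=c_i\bullet c_i$ are nonnegative functions, so $h\in\overline\Omega$. On the other hand, $\mathcal C(X)$ has interior points. So it meets $\Omega$, and therefore contains it.
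\end{proof}

\section{Dilations and self-duality}

We keep $\psi$ fixed. The unit $\ee$ is an interior point of $\mathcal C(X)$ and hence definite. With the flows of $(\ee,\psi)$ we define, for $t>0$,
$$tx=\alpha_{2\log t}\,x,\qquad ty=\alpha'_{2\log t}\,y,\qquad|x|^2=\ee(x),\qquad|y|^2=\psi(y).$$
By \eqref{sharp}, the elements of $V$ and $V'$ are homogeneous of degree $2$. Moreover $\phi(tx,y)=\phi(x,ty)$, and $tx\to0$ as $t\to0$. The situation is again symmetric in $X$ and $Y$.

Let $U$ be a compact neighborhood of $0$. If $|x|<\inf_{\partial U}|\cdot|$, then the ray from $x$ to $0$ misses $\partial U$, so $x\in U$. Hence closed balls are compact. We have $m(tA)=t^Nm(A)$ for some $N>0$. So a multiple $\gamma$ of $e^{-|x|^2/2}m$ is a probability measure; let $\gamma'$ be its analogue on $Y$. We write $L=L_\psi$ and $\Gamma=\Gamma_\psi$.

Let $\omega_{x,x'}$ be the distribution of $w=\frac12(|z|^2-|x|^2-|x'|^2)$ when $z$ has the distribution $\delta_x*\delta_{x'}$. Put
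$$E_\zeta(x,x')=\int e^{\zeta w}\,d\omega_{x,x'}(w)\quad(\zeta\in\b C),\qquad M_k(x,x')=\int w^k\,d\omega_{x,x'}(w).$$
These kernels are symmetric and continuous, and by definition
\begin{equation}\label{basic}
\int e^{s|z|^2/2}\,d(\delta_x*\delta_{x'})(z)=e^{s(|x|^2+|x'|^2)/2}E_s(x,x').
\end{equation}

\begin{theorem}\label{selfdual}
We have $E_\zeta(sx,tx')=E_{st\zeta}(x,x')$ for $s,t>0$, and $\omega_{x,x'}$ is supported in $[-|x||x'|,|x||x'|]$. Each $E_\zeta(\cdot,x')$ is multiplicative. The map $\iota:x'\mapsto E_i(\cdot,x')$ is a hypergroup isomorphism from $X$ onto $\widehat X$ with $|\iota x'|=|x'|$, and $\hat\gamma(y)=e^{-|y|^2/2}$.
\end{theorem}

\begin{proof}
\emph{Step 1.} The generator of the dilations is $\Theta=\frac12\Gamma(\ee,\cdot)$. Since $\Gamma(\ee)=4\ee$, the Cauchy--Schwarz inequality gives $\Theta\phi_y(x)=O(|x|)$, locally uniformly in $y$. Integration by parts, with cutoffs $F(\ee/n)$, therefore yields
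$$\int\phi_{y'}\,(L-\Theta)\phi_y\,d\gamma=-\int\Gamma(\phi_y,\phi_{y'})\,d\gamma ,$$
which is symmetric in $y,y'$. We have $L\phi_y=-|y|^2\phi_y$ and $\Theta\phi_{sy}=s\partial_s\phi_{sy}$. So the function
$$H(y,y')=e^{(|y|^2+|y'|^2)/2}\int\phi_y\phi_{y'}\,d\gamma$$
satisfies $(s\partial_s-t\partial_t)H(sy,ty')=0$; that is, $H(sy,ty')$ depends only on $st$. For $y'=0$ this gives $\hat\gamma(y)=e^{-|y|^2/2}$. Then $\int\phi_y\phi_{y'}d\gamma=\hat\gamma(y*y')$ and \eqref{basic} show that $H$ is the kernel $E_{-1}$ of $Y$.

By symmetry, $\hat\gamma'(x)=e^{-|x|^2/2}$, and $E_{-1}(sx,tx')$ depends only on $st$. The definition gives $E_\zeta(sx,sx')=E_{s^2\zeta}(x,x')$. Together these prove the homogeneity for $\zeta<0$, and by analyticity for all $\zeta$.

\emph{Step 2.} For $w\in\supp\omega_{x,x'}$ and all $s>0$ we now have $s^2|x|^2+|x'|^2+2sw\ge0$. So $w\ge-|x||x'|$, that is, $|z|\ge\bigl||x|-|x'|\bigr|$ on $\{x\}*\{x'\}$. By (H2) it follows that $|z|\le|x|+|x'|$, that is, $w\le|x||x'|$.

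By \eqref{basic},
\begin{equation}\label{shift}
d(\delta_x*\gamma)(z)=e^{-|x|^2/2}E_{-1}(z,\bar x)\,d\gamma(z).
\end{equation}
This measure has mass $1$. By homogeneity and analytic continuation,
\begin{equation}\label{mass}
\int E_\zeta(z,x)\,d\gamma(z)=e^{\zeta^2|x|^2/2}.
\end{equation}

\emph{Step 3.} Let $b=s^{-1}x'$. We integrate $e^{-s(|z|^2-|b|^2)/2}$ against $\delta_{x_1}*\delta_{x_2}*\delta_b$, using \eqref{basic} with the two bracketings. This gives
$$\int e^{-s|z|^2/2}E_{-1}(z,x')\,d(\delta_{x_1}*\delta_{x_2})(z)=\int e^{-s(|x_1|^2+|z|^2-|b|^2)/2}E_{-1}(x_1,sz)\,d(\delta_{x_2}*\delta_b)(z).$$
On the right, $sz\in\{sx_2\}*\{x'\}$ tends to $x'$ uniformly as $s\to0$. So by \eqref{basic} the right side tends to $E_{-1}(x_1,x')E_{-1}(x_2,x')$. Hence $E_{-1}(\cdot,x')$ is multiplicative, and by homogeneity and analyticity so is each $E_\zeta(\cdot,x')$.

\emph{Step 4.} Each bounded continuous multiplicative $\chi\ne0$ on $X$ is a character. This is a known consequence of polynomial growth \cite[Section 2.5]{BH}. Indeed, for $u\in C_c(X)$, Step 2 and Plancherel's theorem give $\|u^{*n}\|_1=O(n^{N/2}\|\hat u\|_\infty^n)$. So $|\int u\chi\,dm|\le\|\hat u\|_\infty$, and $\chi$ defines a multiplicative functional on $C_0(Y)$, which is a point evaluation.

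Thus $\iota$ is a continuous map into $Y$. By \eqref{mass} and Step 1, $|\iota x'|=|x'|$, so $\iota$ is proper. By \eqref{mass} again, $\iota(\gamma)$ has the same transform as $\gamma'$, which has full support. So $\iota$ is onto. The symmetry $\phi(x,\iota x')=\phi(x',\iota x)$ now shows that $\iota$ is injective. It also shows that $\iota(\delta_{x}*\delta_{x'})$ and $\delta_{\iota x}*\delta_{\iota x'}$ have the same transform.
\end{proof}

From now on we identify $Y$ with $X$ by $\iota$. Then $\psi=\ee$, $\mathcal C(Y)=\mathcal C(X)$, and
\begin{equation}\label{phi}
\phi(x,y)=\int e^{iw}\,d\omega_{x,y}(w)=\sum_k\frac{i^k}{k!}M_k(x,y),\qquad|M_k(x,y)|\le|x|^k|y|^k.
\end{equation}
Here $M_k$ is homogeneous of degree $k$ in each variable. Since $\phi(x,t\bar y)=\overline{\phi(x,ty)}$, the measure $\omega_{x,\bar y}$ is the reflection of $\omega_{x,y}$. Also $M_2(\cdot,y)=\lim_{t\to0}2t^{-2}(1-\Re\phi_{ty})$ lies in $\overline\Omega$.

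\begin{corollary}\label{allforms}
We have $f^\sharp=f$ for $f\in V$, and $\mathcal Q(X)=\overline\Omega$.
\end{corollary}

\begin{proof}
Let $f$ be as in \eqref{approx}. The integrals $\int|y|^2d\nu_n$ converge, so $\int|y|^3d\nu_n\to0$. By \eqref{phi}, $f(x)=\lim\frac12\int M_2(x,y)\,d\nu_n(y)$. By \eqref{gamma}, $f^\sharp(x)=\frac14\Gamma_f(\ee)(x)$ is the same limit.

The operators $S_th(x)=t^{-2}h(tx)$ preserve the closed finite-dimensional cone $\mathcal Q(X)$. By \eqref{equivariance} they also preserve the functional $\langle\cdot,\psi\rangle$, which is strictly positive on it. So they form a bounded group on the span of $\mathcal Q(X)$, and each $h\in\mathcal Q(X)$ is $O(|x|^2)$. By \eqref{additive} and \eqref{shift},
$$h(tx)=\int h(z)\bigl(e^{-t^2|x|^2/2}E_t(z,x)-1\bigr)\,d\gamma(z).$$
The term linear in $t$ vanishes as $h$ is even. Hence, as $t\to0$,
$$S_th\to h_0:=\tfrac12\int h(z)\,(M_2(z,\cdot)-\ee)\,d\gamma(z)\in V.$$
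Since $S_th_0=h_0$, we get $h-h_0=S_{1/t}(S_th-h_0)\to0$. So $h\in V\cap\mathcal Q(X)=\overline\Omega$.
\end{proof}

\section{Algebraic coordinates}

\begin{theorem}\label{algebraic}
Let $X$ be a vector hypergroup. There are an integer $r$, a continuous surjection $\Pi:\b R^r\to X$ with $|\Pi\xi|=|\xi|$, and probability measures $\lambda_y$ on $\{v\in\b R^r:|v|\le|y|\}$ such that
\begin{equation}\label{laplace}
\phi(\Pi\xi,y)=\int e^{i\langle\xi,v\rangle}\,d\lambda_y(v)\qquad(\xi\in\b R^r,\ y\in X).
\end{equation}
Finitely many of the functions $M_k(\cdot,y)$, together with $\ee$, map $X$ homeomorphically onto a closed semialgebraic set.
\end{theorem}

The space $\b R^r$ will be the cotangent space at a generic point. In this section we enlarge $\mathcal A(X)$ to the transforms of all measures $\nu$ with $\int e^{R|a|}d|\nu|(a)<\infty$ for all $R$. By the triangle inequality from Section 5 this is again an algebra. By \eqref{phi}, the functions approximating $\psi$ are uniformly $O(|a|^2)$. So Lemma \ref{calculus} remains valid, with the same proof, for the enlarged algebras $\mathcal A(X)$ and $\mathcal E(X)$.

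\begin{lemma}\label{gradient}
For real $u\in\mathcal E(X)$ and $x\in X$ there is a point $\nabla u(x)\in X$ with $|\nabla u(x)|^2=\Gamma(u)(x)$ and the following property. For each $y$, if $z$ has the distribution $\delta_x*\delta_{\epsilon y}$, then $(u(z)-u(x))/\epsilon$ converges in distribution and with all moments to $\omega_{\nabla u(x),y}$ as $\epsilon\to0$.
\end{lemma}

\begin{proof}
By Taylor's formula and the chain rule, it suffices to treat $u\in\mathcal A(X)$. Put $\varsigma^2=\Gamma(u)(x)$, and write $F=(u-u(x))^k=\hat\nu$. By \eqref{phi},
$$F(x*\epsilon y)=\sum_j\epsilon^jc_j(x,y),\qquad c_j(x,y)=\frac{i^j}{j!}\int\phi(x,a)M_j(y,a)\,d\nu(a).$$
The series converges locally uniformly in $(x,y,\epsilon)$, since $\nu$ depends polynomially on $u(x)$. By \eqref{mass}, $\int c_j(x,y)\,d\gamma(y)$ is $0$ for odd $j$, and is $L^lF(x)/(2^ll!)$ for $j=2l$.

Let $k$ be even. The chain rule gives $L^lF(x)=0$ for $2l<k$, and $L^{k/2}F(x)=k!\,\varsigma^k$. As $F\ge0$, the first $c_j(x,\cdot)$ which is not identically zero is nonnegative and has a positive integral. So $c_j=0$ for $j<k$. By the Cauchy--Schwarz inequality this also holds for odd $k$. Hence the limits
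$$m_k(x,y)=\lim_{\epsilon\to0}\epsilon^{-k}\int(u(z)-u(x))^k\,d(\delta_x*\delta_{\epsilon y})(z)$$
exist locally uniformly in $(x,y)$. They are continuous, and homogeneous of degree $k$ in $y$. The integrals $\int m_k(x,y)\,d\gamma(y)$ are the moments of the centered normal distribution with variance $\varsigma^2$.

We split an increment under $\delta_x*\delta_{\epsilon y}*\delta_{\epsilon y'}$ into its two steps and use the local uniformity in $x$. Suppressing $x$, we obtain
\begin{equation}\label{binomial}
m_k(y*y')=\sum_j\binom kjm_j(y)\,m_{k-j}(y').
\end{equation}
For even $k$, integration in $y'$ shows that $m_k(y)\le\int m_k\,d(\delta_y*\gamma)$. By Jensen's inequality and \eqref{mass}, the density in \eqref{shift} has norm at most $e^{|x|^2/2}$ in $L^2(\gamma)$. As $m_k^2\le m_{2k}$, we get $m_k(y)\le e^{|y|^2/2}(2k)^{k/2}\varsigma^k$. Using this for $|y|=\sqrt k$ together with homogeneity, we find $m_k(y)\le(3\varsigma|y|)^k$ for all $y$.

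So the $m_k(y)$ are the moments of a compactly supported probability measure, which is the limit in distribution. The function $\chi=\sum i^km_k/k!$ is continuous and bounded by $1$, and it is multiplicative by \eqref{binomial}. By Step 4 in the proof of Theorem \ref{selfdual}, $\chi=\phi(\eta,\cdot)$ for some $\eta\in X$. Comparing homogeneous terms gives $m_k=M_k(\eta,\cdot)$. Integration of $m_2$ gives $|\eta|=\varsigma$. We put $\nabla u(x)=\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{algebraic}]
\emph{Step 1.} Fix $x$, and let $u_1,\ldots,u_r\in\mathcal E(X)$ be real with $\Gamma(u_i,u_j)(x)=\delta_{ij}$. Put $\Pi\xi=\nabla(\sum\xi_iu_i)(x)$, so that $|\Pi\xi|=|\xi|$. By Lemma \ref{gradient} and the Cram\'er--Wold theorem, the rescaled increments of $(u_1,\ldots,u_r)$ converge in distribution to a measure $\lambda_y$ on $\b R^r$. Its image under $\langle\xi,\cdot\rangle$ is $\omega_{\Pi\xi,y}$. This gives \eqref{laplace} and the bound for the support. By L\'evy's theorem $\Pi$ is continuous, and it is proper. Moreover,
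$$r=\iint|v|^2\,d\lambda_y(v)\,d\gamma(y)\le\int|y|^2\,d\gamma(y)<\infty .$$
We choose $r$ maximal. Then each real $u\in\mathcal E(X)$ is a sum $\sum\xi_iu_i+u_0$ with $\Gamma(u_0)(x)=0$, and $\nabla u(x)=\Pi\xi$. So the set $I_x$ of all $\nabla u(x)$ equals $\Pi(\b R^r)$. It is closed and invariant under dilations. We have to find $x$ with $I_x=X$.

\emph{Step 2.} Fix $y$, and put $u=E_1(\cdot,y)>0$. By \eqref{basic}, $u$ is a constant multiple of $\widehat{\phi_{\bar y}\gamma}/\hat\gamma$, so $u\in\mathcal E(X)$. Each $E_1(\cdot,a)$ is multiplicative, and hence an eigenfunction of the operators approximating $L$. By \eqref{phi}, the eigenvalues converge to $|a|^2$ locally uniformly in $a$. As $u^2=\int E_1(\cdot,a)\,d(\delta_y*\delta_y)(a)$, we obtain
$$Lu=|y|^2u,\qquad\Gamma(u)(x)=\int\bigl(\tfrac12|a|^2-|y|^2\bigr)E_1(x,a)\,d(\delta_y*\delta_y)(a).$$
Let $z$ have the distribution $\delta_x*\delta_{\epsilon y}$. Then $w=(|z|^2-|x|^2-\epsilon^2|y|^2)/2\epsilon$ has the distribution $\omega_{x,y}$. We integrate $e^{|\cdot|^2/2\epsilon}$ against $\delta_x*\delta_{\epsilon y}*\delta_{\epsilon y}$, using \eqref{basic} with the two bracketings. The result is
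$$\b E\bigl[e^wu(z)\bigr]=\int e^{\epsilon(|a|^2/2-|y|^2)}E_1(x,a)\,d(\delta_y*\delta_y)(a)=u(x)^2+\epsilon\Gamma(u)(x)+O(\epsilon^2).$$
Since $\b E[e^w]=u(x)$, this says that
$$\Gamma(u)(x)=u(x)\lim_{\epsilon\to0}\b E[e^wZ_\epsilon],\qquad Z_\epsilon=\frac{u(z)-u(x)}{\epsilon\,u(x)} .$$
Let $\eta=\nabla(u/u(x))(x)\in I_x$ and $b=\max\supp\omega_{\eta,y}$. By Lemma \ref{gradient}, $\b E(Z_\epsilon-b)_+\to0$. As $w$ is bounded, it follows that $\Gamma(u)(x)\le b\,u(x)^2$, that is, $|\eta|^2\le b$. Now $-b\in\supp\omega_{\eta,\bar y}$. So by (H2) there is a point $z'$ with $\eta\in\{z'\}*\{y\}$ and
$$|z'|^2=|\eta|^2+|y|^2-2b\le|y|^2-|\eta|^2=L(\log u)(x).$$

\emph{Step 3.} We apply Step 2 to $ny$ and dilate by $1/n$. This gives $\eta_n\in I_x$ and $z_n$ with
$$\eta_n\in\{z_n\}*\{y\},\qquad|z_n|^2\le q_n(x):=n^{-2}L\bigl(\log E_n(\cdot,y)\bigr)(x).$$
We have $|\log E_n(x,y)|\le n|x||y|$. So for $0\le\theta\in\mathcal D(X)$,
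$$\int\theta q_n\,dm=n^{-2}\int\log E_n(\cdot,y)\,L\theta\,dm=O(1/n).$$
By Fatou's lemma, $\liminf q_n(x)=0$ for almost all $x$. For these $x$ a subsequence of $(\eta_n)$ tends to $y$, so $y\in I_x$. Letting $y$ run through a countable dense set, we get $I_x=X$ for almost all $x$.

\emph{Step 4.} The functions $p=M_k(\cdot,y)$ separate the points of $X$, and $p(\Pi\xi)=\int\langle\xi,v\rangle^kd\lambda_y(v)$ is a homogeneous polynomial of degree $k$. By Hilbert's basis theorem, finitely many of the polynomials $p(\Pi\xi)-p(\Pi\xi')$ generate the ideal generated by all of them. As $\Pi$ is onto, the corresponding $p_1,\ldots,p_n$ separate points. So $(\ee,p_1,\ldots,p_n):X\to\b R^{n+1}$ is injective and proper. Its range is a polynomial image of $\b R^r$, and hence semialgebraic by the Tarski--Seidenberg theorem.
\end{proof}

\section{Subhypergroups, Gaussian semigroups and Bessel convolutions}

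For $f\in V$ let $\alpha^f$ be the time-one map of the flow of $D_f$. By \eqref{sharp} and Corollary \ref{allforms}, both $\alpha^f$ and its adjoint act on $V$ as $\exp D_f$. Let $K$ be the group of automorphisms of $X$ which preserve $|\cdot|$, with the compact-open topology. As in \cite{V}, a continuous convolution semigroup $(\tau_t)$ is \emph{Gaussian} if $\tau_t(X\setminus U)=o(t)$ for each neighborhood $U$ of $0$.

\begin{theorem}\label{structure}
Let $X\ne\{0\}$ be a vector hypergroup.
\begin{enumerate}\itemsep=-1pt
\item[\rm(1)] $K$ is a compact Lie group. Each automorphism is uniquely of the form $k\circ\alpha^f$ with $k\in K$ and $f\in V$, and $\Aut(X)$ acts transitively on $\Omega$.
\item[\rm(2)] The map $c\mapsto X_c:=\{x:(\ee-c)(x)=0\}$ is a bijection from the idempotents of $V$ onto the connected subhypergroups. Each $X_c$ is the image of a homomorphic retraction $\pi_c$ with kernel $X_{\ee-c}$.
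\item[\rm(3)] The symmetric Gaussian semigroups are the $(\gamma_{t\chi})_{t\ge0}$ with $\chi\in\overline\Omega$.
\item[\rm(4)] If $\nu$ is a symmetric probability measure with $\int|x|^2d\nu<\infty$, then the images of $\nu^{*n}$ under $x\mapsto n^{-1/2}x$ converge weakly to $\gamma_\chi$, where $\chi=\frac12\int M_2(x,\cdot)\,d\nu(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For $\alpha\in\Aut(X)$ we have $\ee\circ\alpha\in\Omega$. So $\ee\circ\alpha=\exp f=\ee\circ\alpha^f$ for a unique $f$. This gives the decomposition and the transitivity. Each $k\in K$ preserves the measures $\omega_{x,y}$, so $M_j(kx,y)=M_j(x,k^{-1}y)$ with $|k^{-1}y|=|y|$. In the coordinates of Theorem \ref{algebraic}, $K$ is therefore equicontinuous, and it is compact by the Arzel\`a--Ascoli theorem. For large $j_0$ it acts faithfully on the span of the $M_j(\cdot,y)$ with $j\le j_0$, which has finite dimension by Theorem \ref{algebraic}. So it is a Lie group.

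(2) Let $c'=\ee-c$, and let $\alpha_t$ be the flow of $D_{c'}$. Then $c\circ\alpha_{-t}=c$ and $c'\circ\alpha_{-t}=e^{-t}c'$. For $u\in\mathcal A(X)$ we have $|D_{c'}u|\le C_u\sqrt{c'}$, since $\Gamma(c')=4c'$. So $\alpha_{-t}$ converges locally uniformly, as $t\to\infty$, to a homomorphism $\pi_c$. It is a retraction onto $X_c$ with kernel $X_{c'}$, and $h\circ\pi_c=P(c)h$ for $h\in V$. In particular, $X_c$ is connected. If $X_c\subset X_{\tilde c}$, then $P(c)(\ee-\tilde c)=0$, so $c\le\tilde c$. Thus the map is injective.

The transform of $\pi_c(\gamma)$ is $e^{-c/2}$, so $\supp\gamma_{c/2}=X_c$. If $\chi\in\overline\Omega$ has the support idempotent $c$, then $\chi=(\exp D_f)(c/2)$ for some $f$ with $f\bullet c'=0$. Then $\gamma_\chi=\alpha^f(\gamma_{c/2})$ and $\alpha^f(X_c)=X_c$. So $\supp\gamma_\chi=X_c$.

Now let $H$ be a connected subhypergroup, and choose $c$ of maximal rank with $X_c\subset H$. Let $x\in H$. The set $\{x\}*\{\overline{\pi_cx}\}\subset H$ is mapped by $\pi_c$ onto a set containing $0$, and by $\pi_{c'}$ onto the point $\pi_{c'}x$. So it contains a point of $X_{c'}$, and this point is $\pi_{c'}x$. Thus the connected set $\pi_{c'}(H)$ lies in $H\cap X_{c'}$. Suppose that it is not $\{0\}$. Then it contains a sequence $0\ne x_n\to0$. For a tangent $\chi$ of this sequence, $\gamma_\chi\ne\delta_0$ is supported in $H\cap X_{c'}$ by Lemma \ref{tangent}(3). The support of $\gamma_{c+\chi}$ then lies in $H$ and is strictly larger than $X_c$, which contradicts the choice of $c$. Hence $H=X_c$.

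(3) A symmetric continuous convolution semigroup has transforms $e^{-t\chi}$ with a continuous $\chi=\lim n(1-\hat\tau_{1/n})$. If it is Gaussian, we may restrict the measures $n\tau_{1/n}$ to symmetric neighborhoods which shrink slowly to $0$. So $\chi\in\mathcal C(X)$. Conversely, $\gamma_{t\chi}$ is the image of $\gamma_\chi$ under $x\mapsto\sqrt t\,x$, and $\int|x|^2d\gamma_\chi<\infty$ by Lemma \ref{pairing}(2). Hence $\gamma_{t\chi}(|x|>\epsilon)=o(t)$.

(4) By \eqref{phi} and dominated convergence, $n(1-\hat\nu(n^{-1/2}y))\to\chi(y)$, and L\'evy's theorem applies.
\end{proof}

We define $Q:X\to\overline\Omega$ by $h(x)=2\tr(h\bullet Q(x))$ for all $h\in V$. This map is continuous and proper. It is injective exactly when the quadratic forms separate points.

\begin{theorem}\label{bessel}
Let $X\ne\{0\}$ be a vector hypergroup. Then $Q(m)$ is a multiple of a Riesz measure $R_\mu$ with all $\mu_j>0$.
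\begin{enumerate}\itemsep=-1pt
\item[\rm(1)] If $Q$ is injective, it identifies $X$ with the Bessel hypergroup on $\supp R_\mu$. If in addition $V$ is simple, then $\Aut(X)=\Aut(\Omega)$.
\item[\rm(2)] $Q$ is a bijection onto $\overline\Omega$ if and only if $\Aut(X)$ has a dense orbit whose isotropy groups are maximal compact subgroups.
\end{enumerate}
\end{theorem}

\begin{proof}
The scalar product $(\cdot|\cdot)$ is associative, so on each simple ideal it is a positive multiple of the trace form. Hence $\langle f,\psi\rangle=4\sum\mu_j\tr f_j$ with $\mu_j>0$, where the $f_j$ are the components of $f$. Integration by parts gives $\int D_fu\,dm=-\frac14\langle f,\psi\rangle\int u\,dm$. So composition with $\alpha^f$ multiplies Haar integrals by $\Delta^{-\mu}(h)$, where $h=\exp f=\ee\circ\alpha^f$. Substituting $\alpha^f$ in the formula for $\hat\gamma$, we obtain, for a suitable normalization of $m$,
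\begin{equation}\label{wishart}
\int e^{-\tr(h\bullet Q(x))}\phi(x,y)\,dm(x)=\Delta^{-\mu}(h)\,e^{-\tr(h^{-1}\bullet Q(y))}\qquad(h\in\Omega).
\end{equation}
For $y=0$ this gives $Q(m)=R_\mu$, and so $Q(X)=\supp R_\mu$.

Suppose that $Q$ is injective on an open set of full Haar measure. Then \eqref{besselkernel}, \eqref{wishart} and the uniqueness of Laplace transforms give
\begin{equation}\label{isbessel}
\phi(x,y)=\mathcal J_\mu(Q(x),Q(y)),
\end{equation}
first for almost all $x$, and then everywhere by continuity. In particular, $Q$ is injective on all of $X$.

(1) The first claim is \eqref{isbessel}. It shows that $\Aut(X)$ acts faithfully on $V$, and the image contains $P(\Omega)$. If $V$ is simple, each Jordan automorphism preserves $R_\mu$ and $\mathcal J_\mu$, and so by (H3) defines an automorphism of $X$.

(2) The group $K$ is maximal compact, since a larger group contains some $\alpha^f$ with $f\ne0$. If $Q$ is bijective onto $\overline\Omega$, then $Q^{-1}(\ee)$ has a dense orbit and the isotropy group $K$.

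Conversely, let $x_0$ have a dense orbit and a maximal compact isotropy group. By averaging, this group fixes a point of $\Omega$. After moving $x_0$ we may therefore assume that it is $K$. The group $K$ induces the whole identity component of $\Aut(V)$, so $b=Q(x_0)$ lies in the center of $V$. The orbit consists of the points $\alpha^fx_0$, and $Q(\alpha^fx_0)=b\bullet\exp f$. By density, $b\in\Omega$, and so $Q(X)=\overline\Omega$.

Let $Q(x)=b$, and write $x=\lim\alpha^{f_n}x_0$. Then $\exp f_n\to\ee$, so $f_n\to0$. The flow lines from $x_0$ to $\alpha^{f_n}x_0$ stay in a fixed ball, on which $D_{f_n}u\to0$ uniformly for each $u\in\mathcal A(X)$. Hence $x=x_0$. By transitivity, $Q$ is injective on $Q^{-1}(\Omega)$. This set has full measure, so $Q$ is injective.
\end{proof}

We finally return to the matrix cones. Following \cite{V}, put $T_a(r)=\sqrt{ar^2a^*}$ for $r\in\Pi_q$ and $a\in GL(q,\b F)$.

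\begin{corollary}
Let $\mu>d(q-1/2)$. The Gaussian semigroups on $X_{q,\mu}$ are exactly the squared Wishart semigroups of \cite{V}. The automorphisms of $X_{q,\mu}$ are the maps $r\mapsto\sqrt{A(r^2)}$, where $A$ is a linear automorphism of the cone $\Pi_q$. For $\b F=\b H$ and $q\ne2$ these are the $T_a$. For $\b F=\b H$ and $q=2$, the $T_a$ form a subgroup of index two, and transposition lies outside it.
\end{corollary}

\begin{proof}
By \cite{R1}, $X_{q,\mu}$ is hermitian and self-dual, so it is a vector hypergroup on which all measures are symmetric. Its characters satisfy $\phi_s(r)=1-\Re\tr(s^2r^2)/4\mu+O(\|s\|^4)$, locally uniformly in $r$. So by \eqref{approx}, $\overline\Omega$ consists of the functions $r\mapsto\Re\tr(br^2)$ with $b\in\Pi_q$. They separate points, and they form an irreducible cone. Their exponentials $e^{-t\Re\tr(br^2)}$ are the transforms of the squared Wishart semigroups \cite[Section 5]{V}. Theorems \ref{structure}(3) and \ref{bessel}(1) now give the first two claims.

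For $q\ge3$, each Jordan automorphism of the quaternionic Hermitian matrices extends to a $*$-automorphism of the real algebra $M_q(\b H)$ \cite{Ja}. It is therefore conjugation by a unitary matrix. The case $q=1$ is trivial. For $q=2$ the cone is the six-dimensional Lorentz cone. Its automorphism group has two components, and $GL(2,\b H)$ maps onto the identity component. Transposition conjugates the off-diagonal entry, so it preserves the cone and has determinant $-1$.
\end{proof}

The group conjectured in \cite{V} for $\b F=\b H$ is generated by the $T_a$ and finitely many automorphisms of $\b H$ applied entrywise. All automorphisms of $\b H$ are inner, so this group is $\{T_a\}$. The conjecture thus holds precisely for $q\ne2$.

\end{document}
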